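\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}

\title{\textbf{Partial Least Squares\\
The formula for the residuals without determinants}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blaz\`ere, Loubes and Gamboa showed that the residual polynomial of Partial
Least Squares (PLS) is an explicit weighted average of polynomials whose roots
are eigenvalues of the covariance matrix. We prove this theorem by
interpolating one polynomial and exchanging two finite sums. The proof uses no
determinant, no permutation and no theory of orthogonal polynomials, and it
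allows repeated eigenvalues and any rank. We also give a short proof of their
bound on the prediction error, with one constant corrected and one term
removed.
\end{abstract}

\begin{center}
{\bf\small Keywords}\\[1mm]
Partial Least Squares, residual polynomials, Lagrange interpolation,
Heine's formula, prediction error.
\end{center}

\section{Introduction}
Partial Least Squares \citep{Wold85} is a regression method for covariates that
are numerous or nearly collinear. It fits the response by least squares on a
Krylov subspace \citep{Helland90}. Since this subspace is built from the
response, the estimator is nonlinear and closed formulas are scarce. The main
theorem of \citet[Theorem~4.1]{BLG14} supplies one: the residual polynomial at
step $k$ is a convex combination, with explicit weights, of polynomials that
vanish at $k$ eigenvalues of the covariance matrix. \citet{BGL14} deduce from
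it many of the known shrinkage properties of PLS.

The formula has two classical ancestors. It is a discrete case of Heine's
formula for orthogonal polynomials \citep[Section~2.2]{Szego39}, of which a
short proof by antisymmetrization is given in \citet[Section~5.2.1]{EKR15}. It
is also a case of the theorem of \citet{Jacobi41} that a least squares solution
is an average of solutions of square subsystems. On this theorem we refer to
\citet{BT90} and \citet{DW17}, and to \citet{CDF20} for polynomial fitting.
\citet{Foschi25} reaches the PLS formula by this second route. The proofs we
know all treat the weights as determinants and rely on determinantal identities.

In this paper the weights are only products. When an index is added to a set,
the weight of the set is multiplied by a factor containing the square of a
denominator in Lagrange's interpolation formula. One copy cancels that
denominator, and the other turns the remaining sum into a normal equation. This
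is the whole proof.

Section~\ref{sec:framework} fixes the setting and Section~\ref{sec:poly}
derives the normal equations. Section~\ref{sec:main} states the formula and
compares our argument with earlier ones. Section~\ref{sec:error}, which does
not use the formula, treats the prediction error. The proofs of the theorems
are in Section~\ref{sec:proof}.

\section{The framework}
\label{sec:framework}
\subsection{Notation}
The Euclidean norm is written $\|\cdot\|$. We write $\mathcal P_k$ for the real
polynomials of degree at most $k$, and $\mathcal P_{k,1}$ for those
$Q\in\mathcal P_k$ with $Q(0)=1$. Empty products equal $1$, and $S\setminus j$
stands for $S\setminus\{j\}$.

\subsection{The model}
We observe
\[
Y=X\beta^*+\varepsilon\in\mathbb R^n,
\]
where $X$ is a fixed $n\times p$ matrix of rank $r\ge1$. Let $u_1,\dots,u_n$ be
an orthonormal basis of eigenvectors of $XX^T$, with eigenvalues
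$\lambda_1\ge\dots\ge\lambda_r>0$ followed by zeros. Set
\[
p_j=u_j^TX\beta^*,\qquad \hat p_j=u_j^TY=p_j+u_j^T\varepsilon .
\]
\citet{BLG14} take $r=n$. Nothing is assumed about $\varepsilon$ before
Section~\ref{sec:error}.

\subsection{The PLS estimator}
Like \citet{BLG14}, we start from the description of PLS given by
\citet{Helland90}, and we take it as the definition. For $1\le k\le r$, the
estimator $\hat\beta_k$ minimizes $\|Y-X\beta\|^2$ over the Krylov subspace
\[
\mathcal K^k=\{P(X^TX)X^TY:\ P\in\mathcal P_{k-1}\}.
\]
Let $m$ be the number of distinct values among the $\lambda_j$ with $j\le r$
and $\hat p_j\ne0$. The vector $P(X^TX)X^TY$ is zero exactly when $P$ vanishes
at these $m$ values. So the usual assumption $\dim\mathcal K^k=k$ means that
$k\le m$.

\section{PLS as a least squares problem over polynomials}
\label{sec:poly}
If $\beta=P(X^TX)X^TY$ and $Q(x)=1-xP(x)$, then $Y-X\beta=Q(XX^T)Y$, and hence
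\[
\|Y-X\beta\|^2=\sum_{j=1}^r\hat p_j^2\,Q(\lambda_j)^2+\sum_{j>r}\hat p_j^2 .
\]
As $P$ runs over $\mathcal P_{k-1}$, $Q$ runs over $\mathcal P_{k,1}$.
Therefore $Y-X\hat\beta_k=\hat Q_k(XX^T)Y$, where
\begin{equation}
\label{eq:min}
\hat Q_k\in\operatorname*{argmin}_{Q\in\mathcal P_{k,1}}\
\sum_{j=1}^r\hat p_j^2\,Q(\lambda_j)^2 .
\end{equation}
We call any such minimizer a residual polynomial. If $h\in\mathcal P_k$ and
$h(0)=0$, then $\hat Q_k+th$ lies in $\mathcal P_{k,1}$ for all real $t$.
Differentiating the criterion at $t=0$ gives the normal equations
\begin{equation}
\label{eq:normal}
\sum_{j=1}^r\hat p_j^2\,\hat Q_k(\lambda_j)\,h(\lambda_j)=0
\qquad\text{for all $h\in\mathcal P_k$ with $h(0)=0$.}
\end{equation}

\section{The expression for the residuals}
\label{sec:main}
\subsection{Main result}
For $S\subseteq\{1,\dots,r\}$ define
\[
D_S=\prod_{j\in S}\hat p_j^2\lambda_j^2
\prod_{\substack{j,l\in S\\ j<l}}(\lambda_j-\lambda_l)^2,
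\qquad
g_S(x)=\prod_{j\in S}\Big(1-\frac{x}{\lambda_j}\Big),
\]
and let $Z_k=\sum_{|S|=k}D_S$. The second product in $D_S$ is the factor
written $V(\lambda_{j_1},\dots,\lambda_{j_k})^2$ in \citet{BLG14}. All the
$D_S$ are nonnegative, and $Z_k>0$ if and only if $k\le m$.

\begin{theorem}[\citealp{BLG14}]
\label{thm:main}
Let $1\le k\le r$. Every residual polynomial satisfies
\[
Z_k\,\hat Q_k=\sum_{|S|=k}D_S\,g_S .
\]
In particular, when $k\le m$, the residual polynomial is unique and
\begin{equation}
\label{eq:main}
\hat Q_k(x)=\sum_{|S|=k}\frac{D_S}{Z_k}\prod_{j\in S}
\Big(1-\frac{x}{\lambda_j}\Big)\qquad\text{for all }x\in\mathbb R .
\end{equation}
\end{theorem}

Theorem~4.1 of \citet{BLG14} is \eqref{eq:main} with $r=n$ and $x=\lambda_i$.
The condition $k\le m$ says only that its denominator is not zero. The version
for all $r$ and $x$ is stated in \citet[Theorem~3.4]{BGL14}.

\subsection{Comparison with earlier proofs}
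Once the normal equations are written down, the earlier arguments continue in
one of three ways.

\begin{enumerate}
\item \emph{Moment determinants} \citep{Szego39,BLG14}. Cramer's rule expresses
$\hat Q_k$ as a quotient of two determinants of moments. Each is expanded by
multilinearity into Vandermonde determinants and then symmetrized over all
permutations of $k$ indices.

\item \emph{Square subsystems} \citep{Jacobi41,BT90,Foschi25}. Cramer's rule is
combined with the Cauchy--Binet formula, and the minors are evaluated as
Vandermonde determinants. \citet{DW17} use instead an induction on the size of
the subsystem, based on rank-one updates of determinants and inverses.

\item \emph{Antisymmetrization} \citep{EKR15}. The right-hand side of the
formula is tested against a polynomial of lower degree. One recognizes a
Vandermonde determinant in $k+1$ variables and antisymmetrizes to get zero.
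Uniqueness of orthogonal polynomials then identifies the two sides.
\end{enumerate}

The last two routes are short once their tools are granted, and the second
applies to every least squares problem. The proof in
Section~\ref{sec:proofmain} needs none of those tools and does not reprove
them. Besides \eqref{eq:normal}, it uses one fact: two polynomials of degree at
most $k$ that agree at $k+1$ points are equal. It has no signs to track and no
induction, and uniqueness comes out as a consequence.

The closest argument we know is the form of the second route in
\citet[Appendix~A.1]{RBS26}. There, as here, one shows that the difference
between the solution of a subsystem and the full solution averages to zero
because of the normal equations. They do so with Cramer's rule and
Cauchy--Binet. Regrouping a sum over subsets by removing one index is a
familiar device, used for instance by \citet{DW17}. The recursion
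\eqref{eq:add} below is the usual one for Vandermonde products and appears in
the proof of \citet[Corollary~3.4]{Foschi25}. Our contribution is the
observation that this recursion and interpolation suffice.

\section{Empirical risk and prediction error}
\label{sec:error}
In this section $r=n\ge2$. Put
\[
\rho=\frac{\sqrt{\lambda_1/\lambda_n}-1}{\sqrt{\lambda_1/\lambda_n}+1},
\qquad \tau_k=\frac{2\rho^k}{1+\rho^{2k}} .
\]
The assumptions of \citet{BLG14} are as follows, for constants $c,L>0$.
\begin{itemize}
\item (H.1): the $\varepsilon_i$ are independent $\mathcal N(0,\sigma_n^2)$
variables with $\sigma_n^2\le c/n$.
\item (H.2): $p_i^2\ge L$ for $i=1,\dots,n$.
\end{itemize}
Their Theorem~5.3 bounds the prediction error by comparing the weights in
\eqref{eq:main} with their noise-free counterparts. This comparison can be
avoided. It is enough to combine the classical Chebyshev estimate
\citep{Saad92} with the triangle inequality, a standard step in inverse
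problems \citep{EHN96}.

\begin{theorem}
\label{thm:pred}
For $1\le k\le n$ and every value of the noise,
\begin{equation}
\label{eq:det}
\|Y-X\hat\beta_k\|\le\tau_k\|Y\|,\qquad
\|X\beta^*-X\hat\beta_k\|\le\tau_k\|X\beta^*\|+(1+\tau_k)\|\varepsilon\| .
\end{equation}
Under (H.1) and (H.2) there is $C>1$, depending only on $c$, such that with
probability at least $1-n^{1-C}$,
\begin{equation}
\label{eq:pred}
\frac1n\|X\beta^*-X\hat\beta_k\|^2\le
\frac1n\Big[2\tau_k^2+4\,\frac{\log n}{nL}\,(1+\tau_k^2)\Big]\|X\beta^*\|^2 .
\end{equation}
\end{theorem}

The bound printed in \citet[Theorem~5.3]{BLG14} differs from \eqref{eq:pred} in
two ways. It has an additional nonnegative term, involving a weighted norm
$\|X\beta^*\|_W$, which we do not need. It also has $\rho^k$ in place of
$\tau_k$, because a factor $1/2$ is lost in the lower bound on the Chebyshev
polynomial in their Section~7.3. We do not prove the bound with $\rho^k$, since
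it is false.

\begin{prop}
\label{prop:example}
There are models, one for each even $n$, which satisfy (H.1) and (H.2) with
$c=L=1$ and $\lambda_1/\lambda_n=4$, and for which
\[
\frac{\|X\beta^*-X\hat\beta_1\|^2}{\|X\beta^*\|^2}\longrightarrow
\tau_1^2=\frac9{25}\quad\text{in probability as }n\to\infty .
\]
\end{prop}

In these models $\rho=1/3$, and the entries
$\max_j|\lambda_i/\lambda_j-1|^2$ of the diagonal matrix $W$ are at most $9$.
With constants independent of $n$, the printed bound on this ratio would be
$2/9+O(\log n/n)$, which is eventually smaller than $9/25$.

\section{Conclusion}
The formula for the PLS residuals is an average of Lagrange interpolation
formulas. The weights are such that the correction terms add up to normal
equations and disappear. The formula remains a useful tool for studying each
eigenvector direction, whereas the bound on the prediction error needs only the
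minimality of the residual.

\section{Proofs}
\label{sec:proof}
\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}
\begin{proof}
For a set $R$ of $k-1$ indices, let
$h_R(x)=x\prod_{l\in R}(x-\lambda_l)$. By the definition of the weights,
\begin{equation}
\label{eq:add}
D_{R\cup\{j\}}=D_R\,\hat p_j^2\,h_R(\lambda_j)^2\qquad(j\notin R).
\end{equation}
For every set $S$ of $k$ indices we have the interpolation identity
\begin{equation}
\label{eq:lagrange}
D_S\,\big(\hat Q_k(x)-g_S(x)\big)=
\sum_{j\in S}D_{S\setminus j}\,\hat p_j^2\,\hat Q_k(\lambda_j)\,
h_{S\setminus j}(\lambda_j)\,h_{S\setminus j}(x).
\end{equation}
Indeed, both sides lie in $\mathcal P_k$ and vanish at $0$. At $x=\lambda_i$
with $i\in S$, the polynomial $g_S$ and all terms with $j\ne i$ vanish, so both
sides equal $D_S\hat Q_k(\lambda_i)$ by \eqref{eq:add}. This gives $k+1$ points
of agreement when the eigenvalues indexed by $S$ are distinct. When two of them
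coincide, $D_S$ and every product
$D_{S\setminus j}\,h_{S\setminus j}(\lambda_j)$ contain their difference as a
factor, so both sides are zero.

Now sum \eqref{eq:lagrange} over $S$ and group the terms by $R=S\setminus j$.
The restriction $j\notin R$ can be dropped, since $h_R(\lambda_j)=0$ for
$j\in R$. We obtain
\[
Z_k\hat Q_k(x)-\sum_{|S|=k}D_S\,g_S(x)
=\sum_{|R|=k-1}D_R\,h_R(x)
\sum_{j=1}^r\hat p_j^2\,\hat Q_k(\lambda_j)\,h_R(\lambda_j).
\]
Each inner sum is zero by \eqref{eq:normal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pred}}
\begin{proof}
There is $Q\in\mathcal P_{k,1}$ with $|Q|\le\tau_k$ on $[\lambda_n,\lambda_1]$.
If $\lambda_1=\lambda_n$, take $Q(x)=1-x/\lambda_1$. Otherwise take
\[
Q(x)=\tau_k\,T_k\Big(\frac{\lambda_1+\lambda_n-2x}{\lambda_1-\lambda_n}\Big),
\]
where the Chebyshev polynomial $T_k$ satisfies
$T_k\big(\frac{z+z^{-1}}2\big)=\frac{z^k+z^{-k}}2$ and $|T_k|\le1$ on $[-1,1]$.
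Here $Q(0)=1$ because
$\frac{\lambda_1+\lambda_n}{\lambda_1-\lambda_n}=\frac{\rho+\rho^{-1}}2$.
Using $Q$ as a competitor in \eqref{eq:min} gives
$\|Y-X\hat\beta_k\|\le\tau_k\|Y\|$. Hence
\[
\|X\beta^*-X\hat\beta_k\|\le\|Y-X\hat\beta_k\|+\|\varepsilon\|
\le\tau_k\big(\|X\beta^*\|+\|\varepsilon\|\big)+\|\varepsilon\|,
\]
which proves \eqref{eq:det}. Applying $(a+b)^2\le2a^2+2b^2$ twice, we get
\[
\|X\beta^*-X\hat\beta_k\|^2\le
2\tau_k^2\|X\beta^*\|^2+4(1+\tau_k^2)\|\varepsilon\|^2 .
\]
By (H.2), $\|X\beta^*\|^2\ge nL$, so \eqref{eq:pred} holds whenever
$\|\varepsilon\|^2\le\log n$. By (H.1), Markov's inequality and
$\mathbb E\,e^{\chi_n^2/4}=2^{n/2}$,
\[
\mathbb P\big(\|\varepsilon\|^2>\log n\big)\le
q_n:=\mathbb P\Big(\chi_n^2>\frac{n\log n}{c}\Big)\le2^{n/2}\,n^{-n/(4c)} .
\]
The numbers $-\log q_n/\log n$, $n\ge2$, are positive and tend to infinity.
Their infimum is therefore positive, and we take it as $C-1$.
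\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
Let $p=n$ and $\sigma_n^2=1/n$. Let $X$ be block diagonal, with $n/2$ blocks
equal to
\[
\sqrt{\frac n5}\begin{pmatrix}2&2\\1&-1\end{pmatrix}.
\]
Its columns have squared norm $n$, as in Section~5 of \citet{BLG14}. (The
centering of the columns, also mentioned there, is incompatible with rank $n$
and is not used in their proofs.) We have
$XX^T=\frac{2n}5A$ with $A=\operatorname{diag}(4,1,\dots,4,1)$, and we take the
canonical basis for $(u_i)$. Choose $\beta^*$ so that
$f:=X\beta^*=(1,2,\dots,1,2)^T$. Then (H.2) holds with $L=1$, and
$\|\varepsilon\|/\|f\|\to0$ in probability.

The angle between $f$ and $Af=(4,2,\dots,4,2)^T$ has cosine $4/5$. Since
$\|A\varepsilon\|/\|Af\|\le4\|\varepsilon\|/\|f\|$, the angle $\theta_n$
between $f$ and $AY$ satisfies $\sin\theta_n\to3/5$ in probability. The vector
$X\hat\beta_1$ is a multiple of $AY$. Together with \eqref{eq:det} and
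$\tau_1=3/5$, this gives
\[
\sin\theta_n\le\frac{\|f-X\hat\beta_1\|}{\|f\|}
\le\frac35+\frac85\,\frac{\|\varepsilon\|}{\|f\|},
\]
and both bounds tend to $3/5$ in probability.
\end{proof}

\end{document}
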